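# A Short Proof of a Uniqueness Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Which abstract properties single out a given clustering algorithm, and why do they suffice? Bosagh Zadeh and Ben-David [BZBD09] showed that four properties single out Single-Linkage: Consistency, $k$-Richness, Order-Consistency and MST-Coherence. Their proof transforms one input into another in stages, two of which sort the edges by repeated use of a swapping lemma. We give a direct proof of the same theorem. It writes down two explicit distance functions, applies each property exactly once, and needs no lemma. We conclude with a small taxonomy showing that none of the four applications can be omitted.

## 1 Introduction

Different clustering algorithms can divide the same data in very different ways. One way to understand an algorithm is to find properties of its input-output behavior that no other algorithm has in combination. Such a characterization is most informative when its proof shows what each property contributes.

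Kleinberg [Kle03] proved that Scale-Invariance, Richness and Consistency cannot hold together. Bosagh Zadeh and Ben-David [BZBD09] worked in the variant of his framework where the number of clusters $k$ is part of the input, and there they characterized Single-Linkage (SL) by four properties. The purpose of this paper is to simplify the proof of their theorem.

Suppose that $F$ has the four properties and that $\Gamma$ is the Single-Linkage clustering of an input $d$. Richness supplies some input $r$ on which $F$ returns $\Gamma$, and the task is to connect $d$ to $r$. The proof in [BZBD09] gradually rearranges the edges of $r$ into the order they have in $d$. It passes through five intermediate distance functions, two of which are reached by sequences of adjacent swaps. We start from $d$ instead and make two changes:

- Keeping the order of the edges, we make those that Single-Linkage reads lighter than every edge of $r$, and all the others heavier than every edge of $r$.
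- We give the heavy edges that lie inside clusters their weights from $r$. This does not affect the minimum spanning tree.

A single use of Consistency now compares the result with $r$. Consistency only compares each edge with its own former weight, so the order of the edges in $r$ plays no role and nothing has to be sorted.

After fixing notation, we state the properties in section 2, check that Single-Linkage has them (theorem 1), and prove uniqueness (theorem 2). Section 3, which the proof does not depend on, shows that each property is needed (table 1).

**More related work**

The theorem is due to [BZBD09], and we keep three ideas from its original proof: taking a richness witness for the output of Single-Linkage, isolating the prefix of edges that the algorithm reads, and observing that in-cluster edges beyond this prefix do not affect the minimum spanning tree. Pushing distances below the minimum and above the maximum of a witness goes back to the $\Gamma$-forcing pairs of [Kle03]. The link between Single-Linkage and minimum spanning trees is due to Gower and Ross [GR69]. Our contribution is the direct construction that replaces the swapping lemma and the staged rearrangement.

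The closest later argument we know is that of Bosagh Zadeh and Carlsson [BZC12, Theorem 7]. It assumes a stronger tree property, under which two inputs receive the same clustering as soon as their spanning trees have the same minimum $k$-cut. It too proceeds in stages and uses the swapping lemma. Single-Linkage has also been studied axiomatically as a method that returns a hierarchy [CM10, KDGT26], under different axioms. Our proofs use no result from any of these papers.

**Formal Preliminaries**

Let $S=\{1,\dots,n\}$ with $n\ge 2$. An *edge* is an unordered pair of distinct points, and $m=\binom n2$ is the number of edges. A *distance function* $d$ gives each edge $e$ a positive weight $d(e)$. As in [BZBD09], the triangle inequality is not required. A *$k$-partitioning* divides $S$ into $k$ non-empty clusters. A *partitioning function* $F$ assigns a $k$-partitioning $F(d,k)$ to each $d$ and each $1\le k\le n$. With respect to a partitioning, an edge is *inner* if its ends share a cluster and *outer* otherwise.

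The *list* of $d$ is the sequence $\langle e_1,\dots,e_m\rangle$ of all edges by increasing weight, with ties broken by an order on the edges that is fixed once and for all. We discuss other conventions for ties after theorem 2.

**Algorithm 1** KRUSKAL$(d)$

1. Begin with each point as its own component.
2. Read the edges in the order of the list of $d$. If the ends of an edge lie in different components, *accept* the edge and merge the two components. Otherwise *reject* it.

The accepted edges, together with their weights, form the minimum spanning tree $\mathrm{MST}(d)$. At every moment, the components are those of the graph formed by the edges read so far. They merge two at a time, so the run passes through exactly one $k$-partitioning. This partitioning is $\mathrm{SL}(d,k)$.

Given $d$ and $k$, call an edge **early** if it has been read by the time $\mathrm{SL}(d,k)$ first appears, and **late** otherwise. If $k=n$, there are no early edges. The components of the graph of early edges are the clusters of $\mathrm{SL}(d,k)$. In particular, every early edge is inner.

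## 2 Uniqueness Theorem

We recall the four properties of [BZBD09]. The first two limit what $F$ may see of its input.

ORDER-CONSISTENCY. *Whenever $d$ and $d'$ have the same list, $F(d,k)=F(d',k)$ for every $k$.*

MST-COHERENCE. *Whenever $\mathrm{MST}(d)$ and $\mathrm{MST}(d')$ have the same edges with the same weights, $F(d,k)=F(d',k)$ for every $k$.*

The third says that no output is excluded in advance.

$k$-RICHNESS. *For every $k$, each $k$-partitioning equals $F(r,k)$ for some distance function $r$.*

For the fourth, call $d'$ a *$\Gamma$-transformation* of $d$ if $d'\le d$ on the inner edges of $\Gamma$ and $d'\ge d$ on its outer edges.

CONSISTENCY. *If $F(d,k)=\Gamma$, then $F(d',k)=\Gamma$ for every $\Gamma$-transformation $d'$ of $d$.*

We first verify that the properties can be satisfied.

**Theorem 1.** *Single-Linkage has all four properties.*

*Proof.* The run of algorithm 1 depends only on the list, which gives Order-Consistency. The weighted tree determines the order in which its edges were accepted, and $\mathrm{SL}(d,k)$ consists of the components of the first $n-k$ of them. This gives MST-Coherence. Any $k$-partitioning is returned when its inner edges have weight 1 and its outer edges have weight 2, which gives $k$-Richness.

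For Consistency, let $\Gamma=\mathrm{SL}(d,k)$ and let $d'$ be a $\Gamma$-transformation of $d$. If an inner edge $e$ precedes an outer edge $f$ in the list of $d$, then it also does so in the list of $d'$. Indeed,
$$d'(e)\le d(e)\le d(f)\le d'(f),$$
and a tie under $d'$ was already a tie under $d$, broken the same way. Hence the shortest prefix of the list of $d'$ that contains all the early edges of $d$ contains only inner edges. Its components are therefore the clusters of $\Gamma$, and so $\mathrm{SL}(d',k)=\Gamma$. $\square$

We now come to the main result.

**Theorem 2** ([BZBD09, Theorem 5])**.** *A partitioning function is Order-Consistent, MST-Coherent, $k$-Rich and Consistent if and only if it is Single-Linkage.*

*Proof.* One direction is theorem 1. For the other, let $F$ have the four properties. Fix $k$ and a distance function $d$ with list $\langle e_1,\dots,e_m\rangle$, and let $\Gamma=\mathrm{SL}(d,k)$. Throughout, "early" and "late" refer to $d$, and "inner" and "outer" refer to $\Gamma$.

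By $k$-Richness, choose $r$ with $F(r,k)=\Gamma$. Take $\varepsilon>0$ so small that every weight of $r$ lies strictly between $\varepsilon m$ and $1/\varepsilon$, and define
$$
d_1(e_i)=\begin{cases}\varepsilon i & \text{if } e_i \text{ is early},\\ i/\varepsilon & \text{if } e_i \text{ is late},\end{cases}
\qquad\qquad
d_2(e)=\begin{cases} r(e) & \text{if } e \text{ is late and inner},\\ d_1(e) & \text{otherwise}.\end{cases}
$$

1. The weights $d_1(e_i)$ increase strictly with $i$, so $d$ and $d_1$ have the same list.

2. On both $d_1$ and $d_2$, algorithm 1 begins by reading the early edges, with the same weights, and arrives at $\Gamma$. After that it rejects every inner edge, whenever that edge comes. The outer edges have the same weights in both runs, so they come in the same order and the same ones are accepted. Thus $\mathrm{MST}(d_1)=\mathrm{MST}(d_2)$.

3. We have $d_2<r$ on early edges, $d_2=r$ on late inner edges, and $d_2>r$ on outer edges. Thus $d_2$ is a $\Gamma$-transformation of $r$.

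By Order-Consistency, MST-Coherence and Consistency, respectively,
$$F(d,k)=F(d_1,k)=F(d_2,k)=\Gamma. \qquad\square$$

**A remark on ties**

The proof covers inputs with tied weights. Moreover, the uniqueness argument works for any tie-breaking strategy, since $d_1$ has no ties and $d_2$ can have ties only among rejected edges.

One might prefer to require Order-Consistency only between inputs without ties. The same proof then gives $F=\mathrm{SL}$ on those inputs. For an input $d$ with ties, a sufficiently small $F(d,k)$-transformation can be chosen to remove the ties while keeping all strict inequalities between weights. By Consistency, $F(d,k)$ is then the output of Single-Linkage for some way of breaking the ties of $d$.

Under this weaker reading the way ties are broken is not determined. Take $n=3$, and run Single-Linkage with the first two edges of the fixed order exchanged. This function is Consistent and $k$-Rich by theorem 1. It differs from SL exactly when $k=2$ and those two edges tie for the least weight. That event can be read off $\mathrm{MST}(d)$, so the function is also MST-Coherent.

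## 3 A taxonomy for the four properties

Having used each property once, we may ask whether one of these uses could be avoided. Theorem 3 of [BZBD09] shows that Consistency and $k$-Richness are needed, and the first two examples below are special cases of its constructions. We add examples for the other two properties. Recall that $F$ is *Scale-Invariant* if multiplying all weights by a positive constant never changes its output.

| | Scale-Invariance | Consistency | $k$-Richness | Order-Consistency | MST-Coherence |
|---|:---:|:---:|:---:|:---:|:---:|
| Single-Linkage | ✓ | ✓ | ✓ | ✓ | ✓ |
| Second edge | ✓ | × | ✓ | ✓ | ✓ |
| Constant edge | ✓ | ✓ | × | ✓ | ✓ |
| Handicapped edge | ✓ | ✓ | ✓ | × | ✓ |
| Lexicographic diameter | ✓ | ✓ | ✓ | ✓ | × |

**Table 1:** The functions of theorem 3. Each row below the first lacks exactly one property.

**Theorem 3.** *For $n\ge4$, no three of the four properties characterize Single-Linkage, even among Scale-Invariant functions.*

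*Proof.* For each property we give a function, different from SL, that has the other three. By theorem 2 it lacks the fourth. Scale-Invariance is immediate from each definition.

The first three functions agree with SL unless $k=n-1$. An $(n-1)$-partitioning has exactly one inner edge, so we only need to say which edge is chosen. Single-Linkage chooses the first edge of the list. The first two edges of the list are always accepted, so $\mathrm{MST}(d)$ determines them and their weights.

*Second edge.* Choose the second edge of the list. This rule is Order-Consistent and MST-Coherent. It is $k$-Rich because any edge can be placed second.

*Constant edge.* Always choose $\{1,2\}$. This choice ignores $d$, so it is Order-Consistent, MST-Coherent and Consistent.

*Handicapped edge.* Let $f=\{1,2\}$, and let $g$ be the first edge of the list other than $f$. Choose $f$ if $2d(f)<d(g)$, and choose $g$ otherwise. The choice depends only on the first two edges and their weights, so it is MST-Coherent. Shrinking the chosen edge and expanding the others preserves the choice, so it is Consistent. An edge of weight 1 is chosen when all others have weight 3, so it is $k$-Rich. It differs from SL when $f$ has weight 2 and all others have weight 3.

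*Lexicographic diameter.* This refines the familiar criterion of minimizing the largest cluster diameter. For every $k$, return the $k$-partitioning that minimizes
$$\sum_{i\,:\,e_i\text{ is inner}}2^i .$$
The minimizer is unique and depends only on the list, so the rule is Order-Consistent.

A partitioning $\Gamma$ has a smaller sum than $\Delta$ exactly when some edge that is inner only for $\Delta$ comes after all the edges that are inner only for $\Gamma$. As shown in the proof of theorem 1, a $\Gamma$-transformation preserves these precedences, so the rule is Consistent.

Every $k$-partitioning $\Delta\ne\Gamma$ has an inner edge that is outer for $\Gamma$, since otherwise it would properly refine $\Gamma$ with the same number of clusters. Hence $\Gamma$ is returned when its inner edges have weight 1 and its outer edges have weight 2, so the rule is $k$-Rich.

Finally, take $k=2$. Give weight 1 to the edges of the path $1,2,\dots,n-1$, weight 3 to $\{1,3\}$, and weight 2 to the rest. Single-Linkage puts 1 and 3 together. This rule separates them, because $\{1,3\}$ is last in the list. $\square$

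## 4 Conclusions & future directions

We have reduced the uniqueness of Single-Linkage to three equalities, in which each property has one task. Richness supplies an input with the desired output. Order-Consistency moves the given weights outside the range of that input. MST-Coherence resets the inner edges that became too heavy, and Consistency compares the two inputs. By theorem 3, each of the four properties is indispensable, and Order-Consistency cannot be weakened to Scale-Invariance.

The handicapped edge rule treats one pair of points specially. It would be interesting to know whether Scale-Invariance can replace Order-Consistency for functions that, apart from tie-breaking, treat all points alike.
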